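# A Short Proof of the Price of Incorrectly Aggregating Coverage Values

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pairwise coverage values between sensors can be aggregated by their maximum (*max*), by their sum capped at one (*sum*), or as independent probabilities (*prob*). Bar-Noy, Johnson, Naghibolhosseini, Rawitz and Shamoun bounded the loss from selecting sensors greedily by one of these criteria and evaluating them by another. For $n$ sensors of unit cost and weight, with ties broken adversarially, the worst-case loss is a factor of $\Theta(\sqrt n)$ between *max* and either other criterion, and a constant factor between *sum* and *prob*. We give a short, self-contained proof with the same constants. One construction, with one group of edges present or absent, yields all six lower bounds. The four bounds of order $\sqrt n$ come from comparing the same two sets of sensors, and they hold for every $n$.

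## I. INTRODUCTION

When only $k$ of the sensors in a network can be read, one wants the $k$ that best predict the others. Often all that is known is how well each single sensor predicts each other sensor. Selection then requires a rule for aggregating these values, and the chosen rule may not be the one by which the result is judged.

Bar-Noy et al. [1] measured the cost of this mistake for the criteria *max*, *sum* and *prob*. Let $d_n(a,b)$ be the largest factor by which greedy selection under $a$ can beat greedy selection under $b$ on $n$ sensors, when both are evaluated by $a$. Write $c=1-1/e$. Their main result, for unit costs and weights and adversarial tie breaking, is that $d_n(a,b)\le\sqrt n$ for all pairs, while

$$d_n(max,sum),\ d_n(max,prob),\ d_n(sum,max)\ \ge\ \tfrac12\sqrt n,\qquad d_n(prob,max)\ \ge\ \tfrac c2\sqrt n .$$

In contrast, $d_n(sum,prob)$ and $d_n(prob,sum)$ are at most $1/c^2$, and their suprema over $n$ are at least $4/3$ and $1/c$, respectively.

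We reprove all of these statements, which are Theorems V.1–V.8 of [1]. The simplification is in the lower bounds, which take three constructions and five arguments in [1]. We number the sensors consecutively and fix two sets. One is an initial interval, and the other meets every residue class modulo $\lfloor\sqrt n\rfloor$. One lemma shows that *sum* and *prob* can select the first set and *max* the second, whether or not sensors cover their own residue classes. This choice only determines which set is better, so the four $\sqrt n$ bounds can be read from one table. The same graph also gives the two constant bounds.

Section II reviews the work we build on. Sections III and IV set up the model and recall the basic facts on greedy selection. Section V proves the bounds, and Section VI concludes.

## II. RELATED WORK

The closest work is [1], and we know of no other proof of its result. Our upper bounds are the arguments of [1] in condensed form. The two ingredients of our instance also come from [1]: about $\sqrt n$ nodes that each cover the network weakly, and nodes that each cover a block of size about $\sqrt n$ fully. There, two groups of candidates point into a third group of targets, and $n=k^2+2k$. Our contribution is an arrangement that needs no separate targets, uses the same two selections in both directions, and works for every $n$.

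The factor $1-1/e$ for greedy maximization of a monotone submodular function is due to Nemhauser, Wolsey and Fisher [2]. The concavity argument that compares *prob* with *sum* is familiar from the analysis of MAX SAT by Goemans and Williamson [3]. We include the short proofs of both facts. Neither is needed for the $\Theta(\sqrt n)$ bounds.

The further results of [1], on arbitrary node weights and on static and hybrid selection, are not treated here.

## III. PROBLEM FORMULATION

An instance consists of a set $V$ of $n$ nodes, a weight $w_{uv}\in[0,1]$ for every ordered pair of nodes, and an integer budget $1\le k\le n$. Absent edges have weight $0$, and $w_{vv}=1$ for all $v$. All nodes have unit cost and unit weight. The coverage of a node $v$ by a set $S$ is

- $W_{max}(S,v)=\max_{u\in S}w_{uv}$, taken to be $0$ if $S$ is empty,
- $W_{sum}(S,v)=\min\{1,\sum_{u\in S}w_{uv}\}$,
- $W_{prob}(S,v)=1-\prod_{u\in S}(1-w_{uv})$.

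The *value* of $S$ under criterion $a$ is $W_a(S)=\sum_{v\in V}W_a(S,v)$. The *deficit* of $v$ is $1-W_a(S,v)$, so selected nodes have deficit zero. The *gain* of a node $u$ is $W_a(S\cup\{u\})-W_a(S)$.

Greedy selection starts from the empty set and, $k$ times, adds an unselected node of largest gain. As in [1], an adversary breaks ties, separately in each run. We therefore call a set *$a$-greedy* if some run under criterion $a$ returns it.

## IV. PROBLEM ANALYSIS

Suppose that $v$ has deficit $q$, and that we select a node whose edge to $v$ has weight $w$. The coverage of $v$ rises by

$$\max\{0,q+w-1\}\ \text{ under } max,\qquad \min\{q,w\}\ \text{ under } sum,\qquad qw\ \text{ under } prob. \tag{1}$$

Each expression is nonnegative and nondecreasing in $q$. Hence, as the selected set grows, its value never falls and gains never rise. For $q=1$ all three expressions equal $w$, so the criteria agree on the first step.

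The guarantee of [2] follows. Let $T$ be any set of $k$ nodes. Adding all of $T$ to the current set $X$ would raise the value by at least $W_a(T)-W_a(X)$, so the best single node gains at least a $1/k$ fraction of this gap. After $k$ steps the gap is at most $(1-1/k)^kW_a(T)\le W_a(T)/e$. Thus

$$W_a(S)\ge c\,W_a(T)\qquad\text{whenever $S$ is $a$-greedy and } |T|=k. \tag{2}$$

## V. PRICE OF SELECTING BY THE WRONG CRITERION

**Definition V.1.** For criteria $a$ and $b$, let $d_n(a,b)$ be the supremum of $W_a(S)/W_a(T)$ over all instances with $n$ nodes, all $a$-greedy sets $S$ and all $b$-greedy sets $T$.

### A. Upper Bounds

**Theorem V.1.** *For every $n$ and all $a,b\in\{max,sum,prob\}$, $d_n(a,b)\le\sqrt n$.*

*Proof:* Let $S$ be $a$-greedy, let $T$ be $b$-greedy, and let $A$ be the largest value of a single node. Then $W_a(S)$ is at most $n$ and at most $kA$. The set $T$ covers its own $k$ nodes and contains a node of value $A$, so $W_a(T)$ is at least $k$ and at least $A$. Hence $W_a(S)^2\le nkA\le n\,W_a(T)^2$. ∎

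**Theorem V.2.** *For every $n$, $d_n(sum,prob)\le 1/c^2$ and $d_n(prob,sum)\le 1/c^2$.*

*Proof:* Fix a set $X$ and a node $v$, and let $y=\sum_{u\in X}w_{uv}$. Then

$$c\min\{1,y\}\ \le\ 1-e^{-y}\ \le\ 1-\prod_{u\in X}(1-w_{uv})\ \le\ \min\{1,y\}.$$

The first inequality holds because $1-e^{-y}$ is concave and increasing, the second because $1-w\le e^{-w}$, and the third by the union bound. So $c\,W_{sum}\le W_{prob}\le W_{sum}$. For a *sum*-greedy $S$ and a *prob*-greedy $P$, combining this with (2) gives

$$W_{sum}(P)\ge W_{prob}(P)\ge c\,W_{prob}(S)\ge c^2\,W_{sum}(S),$$

$$W_{prob}(S)\ge c\,W_{sum}(S)\ge c^2\,W_{sum}(P)\ge c^2\,W_{prob}(P).\qquad ∎$$

### B. Lower Bounds

Let $n\ge5$ and $r=\lfloor\sqrt n\rfloor$, so that $n>2r$. The nodes are $0,1,\dots,n-1$ and the budget is $k=r+1$. A *class* is a residue class modulo $r$. Put

$$H=\{0,1,\dots,r\},\qquad C=\{0\}\cup\{r+1,\dots,2r\},$$

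and call the nodes of $H$ *hubs*. Thus $C$ consists of hub $0$ together with one non-hub from each class. Apart from self-loops, the edges are as follows.

- In $G_0$, each hub has an edge of weight $1/r$ to every other node.
- In $G_1$, in addition, each non-hub has an edge of weight $1$ to every node of its class.

**Lemma V.3.** *In both $G_0$ and $G_1$, the set $H$ is sum-greedy and prob-greedy, and the set $C$ is max-greedy.*

*Proof:* Under *sum* or *prob*, select the hubs in increasing order. Before each step, the unselected nodes are consecutive integers, say $t+1$ of them, and they all have the same deficit $q$. By (1), and since $\min\{q,w\}\ge qw$, a hub gains at least $q(1+t/r)$, with equality under *prob*. A class contains at most $1+t/r$ of these integers, so a non-hub gains at most $q(1+t/r)$. Hence the next hub is a greedy choice.

The criteria agree on the first step, so *max* may also begin with node $0$. After that, edges of weight $1/r$ add nothing. In $G_0$ every unselected node gains $1-1/r$, so any continuation is greedy. In $G_1$ no node gains anything outside its class, and a non-hub gains the entire deficit of its class. So it is greedy to take $r+1,\dots,2r$ in nonincreasing order of the total deficits of their classes. ∎

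**Theorem V.4.** *For every $n$, each of $d_n(max,sum)$, $d_n(max,prob)$ and $d_n(sum,max)$ is at least $\frac12\sqrt n$, and $d_n(prob,max)\ge\frac c2\sqrt n$.*

*Proof:* The budget $k=n$ gives ratio $1$, which settles $n\le4$. For $n\ge5$, covering $r+1$ nodes fully and all others to level $1/r$ has value

$$L=r+\frac{n-1}{r}\le2\sqrt n,$$

where the inequality is a rearrangement of $(\sqrt n-r)^2\le1$. The values of our two sets are as follows. The entry $\ge cn$ holds because $(1-1/r)^{r+1}\le1/e$.

| | $W_{max}$ | $W_{sum}$ | $W_{prob}$ |
|---|:---:|:---:|:---:|
| $H$ in either graph | $L$ | $n$ | $\ge cn$ |
| $C$ in $G_0$ | $L$ | $L$ | $L$ |
| $C$ in $G_1$ | $n$ | $n$ | $n$ |

By Lemma V.3, $G_1$ shows that $d_n(max,sum)$ and $d_n(max,prob)$ are at least $n/L$. Likewise, $G_0$ shows that $d_n(sum,max)\ge n/L$ and $d_n(prob,max)\ge cn/L$. Finally, $n/L\ge\frac12\sqrt n$. ∎

This completes the proof of the $\Theta(\sqrt n)$ bounds. To separate *sum* from *prob*, we stay in $G_1$ and let *prob* leave the hubs at a tie.

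**Theorem V.5.** *$\sup_n d_n(prob,sum)\ge 1/c$ and $\sup_n d_n(sum,prob)\ge4/3$.*

*Proof:* Let $r\ge2$ and $1\le j\le r$, and take $G_1$ with $n=r^2+j+1$, so that $\lfloor\sqrt n\rfloor=r$. Let *prob* select the hubs $0,\dots,j-1$, as in Lemma V.3. There remain $r^2+1$ consecutive nodes with a common deficit $q$. One class contains $r+1$ of them, and every other class contains $r$.

A non-hub of the large class now gains $q(r+1)$ and ties with the hubs. Select it. From then on at most $r^2-r$ nodes have positive deficit, so a hub gains at most $q+(r^2-r)q/r=qr$. A non-hub from a new class gains exactly $qr$, so the run may finish with such nodes. The resulting *prob*-greedy set $P_j$ has $j$ hubs, and its non-hubs cover all but $j-1$ classes. Each of those $j-1$ classes has $r$ unselected nodes.

We compare $P_j$ with the *sum*-greedy set $H$ as $r\to\infty$. For $j=1$,

$$\frac{W_{prob}(P_1)}{W_{prob}(H)}=\frac{n}{n-(n-r-1)(1-1/r)^{r+1}}\ \longrightarrow\ \frac1c .$$

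For even $r$ and $j=r/2$,

$$\frac{W_{sum}(H)}{W_{sum}(P_j)}=\frac{n}{n-(j-1)\,r\,(1-j/r)}\ \longrightarrow\ \frac43 .\qquad ∎$$

## VI. CONCLUSION

For unit costs and weights and adversarial ties, we recovered all the bounds of [1] between *max*, *sum* and *prob*, and obtained the $\sqrt n$ lower bounds for every $n$. Those four bounds have a single cause. The hubs are worth about $2\sqrt n$ under *max* and a constant fraction of $n$ under the other criteria. The set chosen by *max* has the same value under all three criteria, and the edges inside the classes move that value from one extreme to the other without changing either selection. We have not tried to close the constant-factor gaps between the upper and lower bounds.

## REFERENCES

[1] A. Bar-Noy, M. P. Johnson, N. Naghibolhosseini, D. Rawitz, and S. Shamoun, "The price of incorrectly aggregating coverage values in sensor selection," in *DCOSS*, IEEE, 2015.

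[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, no. 1, pp. 265–294, 1978.

[3] M. X. Goemans and D. P. Williamson, "New 3/4-approximation algorithms for the maximum satisfiability problem," *SIAM Journal on Discrete Mathematics*, vol. 7, no. 4, pp. 656–666, 1994.
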